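\documentclass[12pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Beyond Product Cones: Limits of a Stability Criterion for a Nonsymmetric Riccati Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vladu and Rantzer showed that a nonsymmetric algebraic Riccati equation of order $n$ has a stabilizing solution if its coefficient matrix is stable and cross-positive on a proper cone of the form $K\times K$. We ask which proper cones in $\R^{2n}$ can replace $K\times K$ in this implication. For $n\ge3$, a polyhedral cone can do so only if it is a product, a semidefinite cone of order at least $11$ never can, and the cones that can are nowhere dense. The threshold $n\ge3$ for polyhedral cones is sharp. Nevertheless, a product structure is not necessary: the implication holds for every ellipsoidal cone whose quadratic form is block diagonal, and for $n\ge 3$ it holds for no other ellipsoidal cone.
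\end{abstract}

\section{Introduction}
Many problems in control, transport theory and Markov modelling lead to an algebraic Riccati equation
\begin{equation}\label{eq:ric}
XBX+DX+XA+C=0
\end{equation}
with $A,B,C,D\in\R^{n\times n}$, see e.g.\ \cite{LR,Guo}. One usually wants a \emph{stabilizing} solution, meaning that $A+BX$ and $D+XB$ are both stable.

Positivity gives a simple test for existence in terms of the coefficient matrix
$$L=\begin{pmatrix}A&B\\C&D\end{pmatrix}.$$
A stabilizing solution exists when $-L$ is a nonsingular M-matrix \cite{Guo,GH}. Vladu and Rantzer \cite{VR} traced this fact to cone invariance. They proved that a matrix $L$ which is cross-positive on $K\times K$, for a proper cone $K\subseteq\R^n$, is stable exactly when \eqref{eq:ric} has a $K$-preserving stabilizing solution. An application to $H_\infty$ analysis is given in \cite{Vladu}.

The hypothesis in \cite{VR} combines two things: the flow of $L$ preserves a cone, and that cone is a product. Our aim is to separate them. Call a proper cone $\K\subseteq\R^{2n}$ a \emph{Riccati cone} if \eqref{eq:ric} has a stabilizing solution whenever $L$ is stable and cross-positive on $\K$. No positivity is required of the solution, so a cone that fails this test admits no analogue of the existence theorem in \cite{VR}. For $n\ge3$, we determine all polyhedral and all ellipsoidal Riccati cones, exclude the semidefinite cones of order at least $11$, and show that Riccati cones are nowhere dense (Theorem~\ref{thm:main}). The ellipsoidal case supplies a family of Riccati cones that are not products (Theorem~\ref{thm:lorentz}).

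The question concerns the spectrum and invariant subspaces of $\diag(I,-I)L$, and is therefore related to D-stability on cones \cite{DL,Mason}. The multipliers in those works are cone-preserving maps that reduce to scalars on an irreducible cone \cite{GSS}, so they do not cover our situation. On symmetric cones, stable cross-positive matrices have structured quadratic Lyapunov functions \cite{GT}. A block diagonal Lyapunov function would settle our question through the inertia theorem \cite{OS}, but none need exist in Theorem~\ref{thm:lorentz}, see Remark~\ref{rem:ex}. We know of no earlier treatment of the criterion of \cite{VR} on non-product cones.

The polyhedral and semidefinite counterexamples use a high-gain limit, as in root locus analysis. On a cone that is not a product, a large nilpotent cone-preserving term in $L$ can act on $\diag(I,-I)L$ as negative feedback. The positive result comes from an energy estimate in an indefinite inner product.

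Section 2 collects the background, Section 3 states and proves the results, and Section 4 lists what remains open.

\section{Preliminaries}
We first fix notation and then recall the facts that the proofs rely on.

\subsection{Definitions and Notation}
A matrix is stable if its spectrum lies in the open left half-plane. By a \emph{half-plane} we always mean the open left or the open right one. Eigenvalues and roots are counted with multiplicity. Put
$$J=\diag(I,-I),\qquad H=JL,\qquad V_+=\R^n\times\{0\},\qquad V_-=\{0\}\times\R^n.$$
The stable subspace $E$ of $H$ consists of all $v$ with $e^{Ht}v\to0$ as $t\to\infty$. Block diagonal always refers to the splitting $V_+\oplus V_-$. The vectors $e_i$ are standard basis vectors.

A cone $\K$ is proper if it is closed, convex and pointed and has interior points. Its dual is $\K_*=\{y\mid y^Tx\ge0\text{ for all }x\in\K\}$. An \emph{extreme vector} is a nonzero vector on an extreme ray. A \emph{product} is a cone $K_1\times K_2$ with $K_1,K_2\subseteq\R^n$ proper. The distance between two cones is the Hausdorff distance between their intersections with the closed unit ball.

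\subsection{Cone Theory}
A matrix $L$ is cross-positive on $\K$ if $y^TLx\ge0$ for all $x\in\K$, $y\in\K_*$ with $y^Tx=0$. In that case $L^T$ is cross-positive on $\K_*$. If $T\K\subseteq\K$, then $T-I$ is cross-positive on $\K$.

\begin{lemma}\label{lem:sv}\cite{SV}
Let $\K$ be a proper cone. Then $L$ is cross-positive on $\K$ if and only if $e^{Lt}\K\subseteq\K$ for all $t\ge0$. For such $L$, the largest real part of an eigenvalue is itself an eigenvalue, with an eigenvector in $\K$.
\end{lemma}

Let $Q$ be symmetric with one positive and $2n-1$ negative eigenvalues, and write $[u,v]=u^TQv$. The closure $\K$ of either component of $\{v\mid[v,v]>0\}$ is an \emph{ellipsoidal cone with matrix $Q$}. It is a linear image of the Lorentz cone, and it is not a product if $n\ge2$. Its dual $\K_*=Q\K$ is ellipsoidal with matrix $Q^{-1}$. For nonzero $\ell\in\K$, the reverse Cauchy--Schwarz inequality gives
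\begin{equation}\label{eq:cs}
[\ell,g]=0\ \Longrightarrow\ [g,g]\le0,\ \text{with equality only if } g\in\R\ell.
\end{equation}

\begin{lemma}\label{lem:sw}\cite{SW}
A matrix $L$ is cross-positive on an ellipsoidal cone with matrix $Q$ if and only if $QL+L^TQ+\mu Q$ is positive semidefinite for some $\mu\in\R$.
\end{lemma}

\subsection{Riccati Equations}
The first part of the next lemma is the usual invariant subspace description of solutions \cite{LR}.

\begin{lemma}\label{lem:graph}
\begin{enumerate}
\item[(i)] Equation \eqref{eq:ric} has a stabilizing solution if and only if $H$ has $n$ eigenvalues in each half-plane and $E\cap V_-=\{0\}$.
\item[(ii)] If $J(L-tI)$ has no eigenvalue on the imaginary axis for any $t\ge0$, then $H$ has $n$ eigenvalues in each half-plane.
\end{enumerate}
\end{lemma}
\begin{proof}
The graph of $X$ is $H$-invariant exactly when $X$ solves \eqref{eq:ric}. The restriction of $H$ to the graph is then similar to $A+BX$, and the map induced on the quotient is similar to $-(D+XB)$. An $n$-dimensional subspace is a graph exactly when it meets $V_-$ trivially. This gives (i). In (ii), the eigenvalue counts do not depend on $t$, and $t^{-1}J(L-tI)\to-J$.
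\end{proof}

\begin{lemma}\label{lem:prod}
Every product is a Riccati cone.
\end{lemma}
\begin{proof}
For equal factors this is contained in \cite[Theorem 1]{VR}. In general, let $L$ be stable and cross-positive on $K=K_1\times K_2$. Let $\hat L$ act on $(\R^n)^4$ as $L$ on the first and fourth blocks and as $-I$ on the other two. Then $\hat L$ is stable and cross-positive on $K\times K$, so \cite[Theorem 1]{VR} applies to it. The corresponding matrix $\hat H$ acts as $H$ on the first and fourth blocks, as $-I$ on the second and as $I$ on the third. Hence the conditions of Lemma~\ref{lem:graph}(i) pass from $\hat H$ to $H$.
\end{proof}

\section{Results}
Our main theorem is as follows.

\begin{theorem}\label{thm:main}
Let $n\ge3$ and let $\K\subseteq\R^{2n}$ be a proper cone.
\begin{enumerate}
\item[(i)] If $\K$ is polyhedral, then it is a Riccati cone if and only if it is a product.
\item[(ii)] If $\K$ is ellipsoidal with matrix $Q$, then it is a Riccati cone if and only if $Q$ is block diagonal.
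\item[(iii)] If $\K$ is linearly isomorphic to the cone of real, complex or quaternionic positive semidefinite matrices of order $r\ge11$, then it is not a Riccati cone.
\end{enumerate}
Moreover, the Riccati cones are nowhere dense among the proper cones in $\R^{2n}$.
\end{theorem}

The proof is given at the end of the section.

\begin{remark}
In every counterexample constructed in that proof, $H$ has more than $n$ eigenvalues in one half-plane, so the failure survives small perturbations of $L$. In (i) and (iii), the matrix $L+I$ is nilpotent and preserves $\K$, so all eigenvalues of $L$ equal $-1$.
\end{remark}

The positive half of (ii) holds in all dimensions.

\begin{theorem}\label{thm:lorentz}
Let $n\ge1$ and let $\K\subseteq\R^{2n}$ be an ellipsoidal cone with matrix $Q=\diag(Q_1,Q_2)$. If $L$ is stable and cross-positive on $\K$, then \eqref{eq:ric} has a stabilizing solution.
\end{theorem}
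\begin{proof}
One of $Q_1,Q_2$ is negative definite. As in \cite{VR}, transposing \eqref{eq:ric} gives the equation with coefficient matrix $\left(\begin{smallmatrix}D^T&B^T\\C^T&A^T\end{smallmatrix}\right)$, and stabilizing solutions correspond under transposition. This matrix is $L^T$ with the two coordinate blocks exchanged. It is stable and cross-positive on an ellipsoidal cone with matrix $\diag(Q_2^{-1},Q_1^{-1})$. We may therefore assume that $Q$ is negative definite on $V_+$.

Let $-\beta<0$ be the largest real part of an eigenvalue of $L$. Lemma~\ref{lem:sv}, applied to $L^T$, gives a nonzero $\ell\in\K$ with $L^TQ\ell=-\beta Q\ell$, that is,
\begin{equation}\label{eq:left}
[\ell,(L+\beta I)v]=0\quad\text{for all }v.
\end{equation}
By Lemma~\ref{lem:sw}, some $P=QL+L^TQ+\mu Q$ is positive semidefinite. We claim that
\begin{equation}\label{eq:mu}
\mu\ge2\beta.
\end{equation}
Take a nonzero $u\in\K$ with $Lu=-\beta u$. Then $u^TPu=(\mu-2\beta)[u,u]$, which proves the claim if $[u,u]>0$. If $[u,u]=0$, then $Pu=0$, so $L^TQu=(\beta-\mu)Qu$. Thus $\beta-\mu\le-\beta$, as required.

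Let $Z=\spn\{\ell,J\ell\}$. If $Z$ is two-dimensional and $H$-invariant, then it is also invariant under $L=JH$, with $\det J|_Z=-1$ and $\det L|_Z>0$. Consequently,
\begin{equation}\label{eq:plane}
Z\text{ contains no $H$-invariant plane on which $H$ has positive determinant.}
\end{equation}

\emph{Step 1: the spectrum of $H$.} Suppose that $Hv=i\omega v$ with $v\ne0$ and $\omega$ real. Then $Lv=i\omega Jv$, and $\omega\neq0$ because $L$ is invertible. Since $QJ$ is symmetric, $v^*QLv$ is purely imaginary, so $0\le v^*Pv=\mu\,v^*Qv$. The vector $g=(L+\beta I)v=(\beta I+i\omega J)v$ therefore satisfies
$$[\operatorname{Re}g,\operatorname{Re}g]+[\operatorname{Im}g,\operatorname{Im}g]=g^*Qg=(\beta^2+\omega^2)\,v^*Qv\ge0.$$
By \eqref{eq:left} and \eqref{eq:cs}, $g$ is a complex multiple of $\ell$. Hence the real and imaginary parts of $v=(\beta^2+\omega^2)^{-1}(\beta I-i\omega J)g$ lie in $Z$. They span an invariant plane on which $H$ has determinant $\omega^2$, contrary to \eqref{eq:plane}.

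The same argument applies to $L-tI$ for every $t\ge0$. By Lemma~\ref{lem:graph}(ii), $H$ has $n$ eigenvalues in each half-plane.

\emph{Step 2: the stable subspace is a graph.} Suppose that $0\ne v_0\in E\cap V_-$. Write $v(t)=e^{Ht}v_0=v_+(t)+v_-(t)$ with $v_\pm(t)\in V_\pm$, so that $v_+(0)=0$. From $Lv=J\dot v$ we get $2[v,Lv]=\frac{d}{dt}[v,Jv]$. As $Jv_0=-v_0$,
\begin{equation}\label{eq:energy}
0\le\int_0^\infty v^TPv\,dt=[v_0,v_0]+\mu\int_0^\infty[v,v]\,dt.
\end{equation}
Define the exponentially decaying functions
$$h(t)=\int_t^\infty e^{\beta(t-\tau)}\big(\beta v_+(\tau)+\dot v_+(\tau)\big)\,d\tau\in V_+,\qquad g=h+v_-.$$
They satisfy
\begin{equation}\label{eq:filter}
\beta h-\dot h=\beta v_++\dot v_+,\qquad \beta g-\dot g=(L+\beta I)v.
\end{equation}
By \eqref{eq:left}, $[\ell,g(t)]$ is a multiple of $e^{\beta t}$. It tends to zero and so vanishes identically. Thus $[g(t),g(t)]\le0$ for all $t\ge0$ by \eqref{eq:cs}.

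The first identity in \eqref{eq:filter} gives $\frac{d}{dt}[h+v_+,h+v_+]=2\beta([h,h]-[v_+,v_+])$. Integrating this, and using $[V_+,V_-]=0$, we obtain with $h_0=h(0)$
$$\int_0^\infty[g,g]\,dt=\int_0^\infty[v,v]\,dt-\frac{[h_0,h_0]}{2\beta}.$$
Now $[h_0,h_0]\le0$ because $h_0\in V_+$. Therefore \eqref{eq:mu} and \eqref{eq:energy} yield
$$\mu\int_0^\infty[g,g]\,dt\ \ge\ -[v_0,v_0]-[h_0,h_0]\ =\ -[g(0),g(0)]\ \ge\ 0.$$
It follows that $[g,g]\equiv0$, and $g(t)\in\R\ell$ by \eqref{eq:cs}. The components $h(t)$ and $v_-(t)$ of $g(t)$ then lie in $Z$. So does $v_+(t)$, by the first identity in \eqref{eq:filter} and $v_+(0)=0$.

The trajectory $v$ thus spans an invariant subspace of $Z$ on which $H$ is stable. By \eqref{eq:plane} it is a line, so $Hv_0=-sv_0$ with $s>0$. But then $Lv_0=sv_0$, although $L$ is stable. Hence $E\cap V_-=\{0\}$, and Lemma~\ref{lem:graph}(i) applies.
\end{proof}

\begin{remark}\label{rem:ex}
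Theorem~\ref{thm:lorentz} asserts no cone-preserving property of $X$, and it covers equations that no product cone does. Take $Q=\diag(1,-1,-1,-1)$ and
$$A=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B=-C=\begin{pmatrix}2&0\\0&0\end{pmatrix},\qquad D=\begin{pmatrix}-3&1\\-1&-3\end{pmatrix}.$$
Then $[v,(L+I)v]=2(v_1+v_3)^2+2v_4^2$, so $L$ is cross-positive. It is stable, with characteristic polynomial $(s+1)(s^3+5s^2+8s+2)$. Since $D$ has no real eigenvalue, it is not cross-positive on any proper cone, so $L$ is not cross-positive on any product. Since $A$ is unstable, $L$ has no block diagonal quadratic Lyapunov function.
\end{remark}

A single family of cones shows that the assumption $n\ge3$ in Theorem~\ref{thm:main}(i) cannot be relaxed.

\begin{proposition}\label{prop:sharp}
The non-product polyhedral cone $\{(p,q)\in\R^n\times\R^n\mid |q_i|\le p_i\text{ for all }i\}$ is a Riccati cone for $n=2$, but not for $n=3$.
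\end{proposition}
\begin{proof}
For $n=3$, take
$$L=-I+\begin{pmatrix}F&-F\\F&-F\end{pmatrix},\qquad F=\begin{pmatrix}1&2&0\\0&1&2\\2&0&1\end{pmatrix}.$$
The matrix $L+I$ preserves the cone and has square zero. Each eigenvalue $\theta$ of $F$ contributes the roots of $s^2-2\theta s-1$ to the spectrum of $H$. For $\theta=i\sqrt3$ these are $i(\sqrt3\pm\sqrt2)$, so there is no stabilizing solution.

For $n=2$, use the coordinates $p_i\pm q_i$. The cone becomes the nonnegative orthant, and $(Jz)_i=z_{\sigma(i)}$, where $\sigma$ is a product of two disjoint transpositions. Let $L$ be stable and cross-positive, so that $M=-L$ is a nonsingular M-matrix. Then $M$ has positive diagonal, $M^{-1}\ge0$, and $Md>0$ for some $d>0$, with inequalities taken entrywise \cite{BP}.

Write $\det(sI-H)=s^4-c_3s^3+c_2s^2-c_1s+c_0$. Here $c_0=\det L>0$, $c_3=\tr(JL)\ge0$ and $c_1=c_0\tr(L^{-1}J)\le0$. A root $i\omega$ must have $\omega\ne0$ and $c_3\omega^2=c_1$, which forces $c_3=0$. In that case
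$$-2c_2=\tr H^2=\sum_{i,j}L_{\sigma(i),j}L_{\sigma(j),i}\ge0,$$
as each term multiplies two diagonal or two off-diagonal entries. The real part $\omega^4-c_2\omega^2+c_0$ is then positive. So $H$ has no imaginary eigenvalue. The same holds with $L-tI$ in place of $L$, and Lemma~\ref{lem:graph}(ii) gives two eigenvalues in each half-plane.

Suppose that $0\ne v\in E\cap V_-$. Then $H^2v+aHv+bv=0$ for some $a,b>0$. With $u=bM^{-1}v$, this becomes
$$Mu=bv,\qquad Mv=Ju-av,\qquad Jv=-v.$$
We use the following fact, obtained by maximizing $z_i/d_i$:
\begin{equation}\label{eq:max}
\text{if $z$ has a positive entry, then $z_i>0$ and $(Mz)_i>0$ for some $i$.}
\end{equation}
Applied to $\pm v$, it shows that the sign patterns $(+,-)$ and $(-,+)$ occur among the pairs $(u_i,v_i)$. Applied to $\pm u$, it then gives $(+,+)$ and $(-,-)$. Number the coordinates so that the patterns are $(+,+),(-,+),(-,-),(+,-)$, in this order. After replacing $(u,v)$ by $(-u,-v)$ and renumbering if necessary, we have $u_4\le|u_2|$.

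Put $t=u_3/v_3>0$ and $z=tv-u$. Then $z_2>0=z_3>z_4$ and $Mz=tJu-(at+b)v$. We claim that $(Mz)_2<0<(Mz)_4$. If $\sigma=(1\,4)(2\,3)$, this is clear from the signs. Otherwise $\sigma=(1\,3)(2\,4)$. With $t'=|u_2|/v_2$, only the first entry of $u+t'v$ is positive, so \eqref{eq:max} gives
$$0<bv_1+t'(u_3-av_1)<(b-tt')v_1.$$
Thus $bv_2>t|u_2|\ge tu_4$, which proves the claim in this case too.

Now \eqref{eq:max} gives $z_1>0$ when applied to $z$, and $z_1<0$ when applied to $-z$. This contradiction shows that $E\cap V_-=\{0\}$.
\end{proof}

Three further lemmata prepare the proof of Theorem~\ref{thm:main}. Call $(x,y)\in\K\times\K_*$ an \emph{oblique pair} if $y^Tx=0$ and $y^TJx\ne0$. The first lemma is close to the decomposition results in \cite{GSS}. It holds for an involution $J$ of any finite-dimensional real space, with $y$ read as a linear functional.

\begin{lemma}\label{lem:oblique}
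If a proper cone $\K$ is not the sum of its intersections with the two eigenspaces of $J$, then it has an oblique pair of extreme vectors.
\end{lemma}
\begin{proof}
If there is no oblique pair, then both $J$ and $-J$ are cross-positive. By Lemma~\ref{lem:sv}, the projections $\frac12(I\pm J)=\lim_{t\to\infty}e^{-t}e^{\pm Jt}$ preserve $\K$, contrary to the assumption. So an oblique pair $(x,y)$ exists. Write $x=\sum x_i$ and $y=\sum y_j$ as sums of extreme vectors. All $y_j^Tx_i$ vanish, and some $y_j^TJx_i$ does not.
\end{proof}

Given an oblique pair of $\K\subseteq\R^{2n}$, put $\kappa=y^TJx$ and
$$\U=\K\cap y^\perp,\qquad \W=\K_*\cap x^\perp,\qquad f(w,u)=w^TJu-\frac{(w^TJx)(y^TJu)}{\kappa}.$$
To vectors $u_1,\dots,u_k\in\U$ and $w_1,\dots,w_k\in\W$ we attach the $k\times k$ matrices
\begin{equation}\label{eq:GS}
G=(w_i^Tu_j),\qquad S=(f(w_i,u_j)).
\end{equation}
A \emph{witness} for $\K$ is a nilpotent matrix $T$ with two properties: it is a finite sum of terms $uw^T$ with $u\in\K$, $w\in\K_*$, and $J(T-I)$ has more than $n$ eigenvalues in one half-plane. Taking $L=T-I$ in Lemma~\ref{lem:graph}(i) shows that a cone with a witness is not a Riccati cone.

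\begin{lemma}\label{lem:gain}
Let $G,S$ be as in \eqref{eq:GS}. Let $\Theta\in\R^{k\times k}$ and $b,c\in\R^k$ be entrywise nonnegative, with $\Theta G$ nilpotent. If
$$\chi(s)=\det\big((1-s^2)I-(\Theta-cb^T)(G-sS)\big)$$
has at least $k+2$ roots in one half-plane, then $\K$ has a witness.
\end{lemma}
\begin{proof}
Let $U$ and $W$ have columns $u_j$ and $w_j$. For $R>0$, set
$$T=\begin{pmatrix}x&U\end{pmatrix}\begin{pmatrix}R^2&Rb^T\\Rc&\Theta\end{pmatrix}\begin{pmatrix}y&W\end{pmatrix}^T,$$
which is a sum of the required form. Introduce
$$\hat U=\begin{pmatrix}x&U-\kappa^{-1}xy^TJU\end{pmatrix},\qquad \hat W=\begin{pmatrix}y&W-\kappa^{-1}yx^TJW\end{pmatrix}.$$
Then $\hat W^T\hat U=\diag(0,G)$, $\hat W^TJ\hat U=\diag(\kappa,S)$ and $T=\hat U\Theta_R\hat W^T$, where
$$\Theta_R=\begin{pmatrix}R^2+O(R)&Rb^T+O(1)\\Rc+O(1)&\Theta\end{pmatrix}\qquad(R\to\infty).$$
The nonzero eigenvalues of $T$ are those of $\Theta_R\diag(0,G)$. This matrix is block triangular with diagonal blocks $0$ and $\Theta G$, so $T$ is nilpotent.

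The eigenvalues of $J(T-I)$ are the roots of $\det(I+sJ-T)$. We have $\det(I+sJ)=(1-s^2)^n$ and $(I+sJ)^{-1}=(I-sJ)/(1-s^2)$. Sylvester's determinant identity therefore gives
\begin{align*}
\det(I+sJ-T)&=(1-s^2)^{n-k-1}p_R(s),\\
p_R(s)&=\det\big((1-s^2)I-\Theta_R\diag(-\kappa s,\,G-sS)\big).
\end{align*}
Divide the first row and the first column of the last determinant by $R$. Coefficientwise,
$$R^{-2}p_R(s)\to\det\begin{pmatrix}\kappa s&-b^T(G-sS)\\\kappa s\,c&(1-s^2)I-\Theta(G-sS)\end{pmatrix}=\kappa s\,\chi(s).$$
The limit is not the zero polynomial, as $\chi$ has degree $2k$. By Rouch\'e's theorem, $p_R$ has at least $k+2$ roots in the given half-plane for large $R$. The factor $(1-s^2)^{n-k-1}$ changes this count by $n-k-1$, also when that number is negative. This leaves at least $n+1$ eigenvalues.
\end{proof}

\begin{lemma}\label{lem:config}
The cone $\K$ has a witness if the vectors in \eqref{eq:GS} can be chosen so that one of the following holds:
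\begin{enumerate}
\item[(a)] $k=3$, $G=I$, and $S$ is diagonal and invertible.
\item[(b)] $k=2$, $G=\diag(0,1)$, $S_{11}\ne0$ and $\det S\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each case we verify the hypotheses of Lemma~\ref{lem:gain}.

(a) Let $S=\diag(\rho_1,\rho_2,\rho_3)$. Changing the sign of $S$ replaces $\chi(s)$ by $\chi(-s)$. After renumbering, we may thus assume $\rho_1,\rho_2>0$.

If $\rho_3>0$, take $\Theta=\gamma(e_2e_1^T+e_3e_2^T)$, $c=\gamma e_1$ and $b=e_3$. Then
$$\chi(s)=(1-s^2)^3+\gamma^3(1-\rho_1s)(1-\rho_2s)(1-\rho_3s).$$
As $\gamma\to\infty$, three roots tend to the positive numbers $1/\rho_i$. Further, $\gamma^{-6}\chi(\gamma z)\to-z^3(z^3+\rho_1\rho_2\rho_3)$, so two of the three unbounded roots have positive real part. For large $\gamma$, five roots lie in the right half-plane.

If $\rho_3<0$, fix $\alpha>0$ with $\alpha|\rho_3|>1/\rho_1+1/\rho_2$. Take $\Theta=\gamma e_2e_1^T$, $c=e_1+\alpha e_3$ and $b=e_2+e_3$. Then $\chi(s)=(1-s^2)\psi(s)$ with
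$$\psi(s)=(1-s^2)^2+\alpha(1-\rho_3s)(1-s^2)+\gamma(1-\rho_1s)(1-\rho_2s).$$
As $\gamma\to\infty$, two roots of $\psi$ tend to $1/\rho_1$ and $1/\rho_2$. The other two eventually form a nonreal conjugate pair, since $\gamma^{-2}\psi(\sqrt\gamma z)\to z^2(z^2+\rho_1\rho_2)$. The four roots sum to $\alpha|\rho_3|$, so this pair has positive real part for large $\gamma$. Together with $s=1$, we again have five roots in the right half-plane.

(b) Put $\delta=8/\det S$ and $t=\delta S_{11}/2\ne0$. Since $S_{11}\ne0$, there is an $m\in\R$ such that
$$M=\begin{pmatrix}m&1\\-\delta&0\end{pmatrix}$$
satisfies $\tr(MS)=t$. Take $b=e_1$, $c=(|m|,|\delta|)^T$ and $\Theta=M+cb^T$. Then $\Theta$ is nonnegative, $\Theta G=e_1e_2^T$, and
\begin{align*}
\chi(s)&=(1-s^2)^2+ts(1-s^2)+\delta(s^2\det S-sS_{11})\\
&=s^4-ts^3+6s^2-ts+1.
\end{align*}
For each root $s$, the number $\zeta=s+1/s$ solves $\zeta^2-t\zeta+4=0$, so $\operatorname{Re}\zeta$ has the sign of $t$. As $\operatorname{Re}\zeta=(1+|s|^{-2})\operatorname{Re}s$, all four roots lie in the same half-plane.
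\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (i).} Products are Riccati cones by Lemma~\ref{lem:prod}. Let $\K$ be polyhedral and not a product, and take an oblique pair $(x,y)$ of extreme vectors. We pass to a cone of dimension $2n-2$.

The space $\tilde V=\{v\mid y^Tv=y^TJv=0\}$ is a $J$-invariant complement of $\spn\{x,Jx\}$. Both eigenspaces of $J|_{\tilde V}$ therefore have dimension $n-1$. The map $\Pi u=u-\kappa^{-1}(y^TJu)x$ sends $y^\perp$ onto $\tilde V$ and has kernel $\R x$. Since $y$ is extreme, $\U$ is a facet and spans $y^\perp$. Since $x$ is extreme, $\Pi\U$ is pointed. Thus $\tilde\K=\Pi\U$ is a proper polyhedral cone in $\tilde V$. For $u\in\U$ and $w\in\W$,
\begin{equation}\label{eq:reduce}
w^T\Pi u=w^Tu,\qquad w^TJ\Pi u=f(w,u).
\end{equation}
Every functional $\lambda$ in the dual of $\tilde\K$ is the restriction of some $w\in\W$. To see this, extend $\lambda\circ\Pi$ linearly from $y^\perp$ to $\R^{2n}$. Then add a multiple of $y$ large enough to make it nonnegative on the finitely many extreme rays outside $\U$. By \eqref{eq:reduce}, we may therefore compute $G$ and $S$ as $(\lambda_i(u_j))$ and $(\lambda_i(Ju_j))$, for any $u_j\in\tilde\K$ and any $\lambda_i$ in its dual.

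Suppose first that $\tilde\K=K_++K_-$, with $K_\pm$ in the eigenspaces of $J|_{\tilde V}$. As $\dim K_+=n-1\ge2$, there are vectors $u_1,u_2$ on distinct extreme rays of $K_+$. These rays are exposed, so there are functionals $\lambda_1,\lambda_2$, nonnegative on $K_+$ and zero on $K_-$, with $\lambda_i(u_j)=\delta_{ij}$. Choose also $u_3\in K_-$ and $\lambda_3$, nonnegative on $K_-$ and zero on $K_+$, with $\lambda_3(u_3)=1$. Then $G=I$ and $S=\diag(1,1,-1)$, and Lemma~\ref{lem:config}(a) applies.

Otherwise, Lemma~\ref{lem:oblique} gives an oblique pair $(u_1,\lambda_1)$ of extreme vectors for $\tilde\K$. Repeating the reduction with this pair produces a proper cone of dimension $2n-4>0$. That cone and its dual have interior points, and the forms $\lambda(u)$ and $\lambda(Ju)$ are nonzero polynomials. Hence the two cones contain $u$ and $\lambda$, respectively, with $\lambda(u)=1$ and $\lambda(Ju)\ne0$. Lift them to $u_2\in\tilde\K$ and $\lambda_2$ in its dual. By \eqref{eq:reduce} for the second reduction,
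$$G=\diag(0,1),\qquad S_{11}\ne0,\qquad S_{22}-S_{21}S_{12}/S_{11}=\lambda(Ju)\ne0.$$
So Lemma~\ref{lem:config}(b) applies. In both cases $\K$ has a witness.

\emph{Part (ii).} Sufficiency is Theorem~\ref{thm:lorentz}. Suppose that $Q$ is not block diagonal. There is a hyperplane on which $Q$ is negative definite, and it meets each of $V_\pm$ in dimension at least $n-1\ge2$. We can thus choose independent $a_1,a_2\in V_+$ and $b\in V_-$ such that $Q$ is negative definite on $Z=\spn\{a_1,a_2,b\}$. This condition is open, and $[\cdot,\cdot]$ does not vanish identically on $V_+\times V_-$. After a small perturbation we also have $[a_1,b]\ne0$.

Equip $Z$ with the inner product $-[\cdot,\cdot]$. It has an orthonormal basis $z_1,z_2,z_3$ such that $z_1,z_2\in V_+$ and $b$ is proportional to $z_3-\delta z_1$ for some $\delta>0$. In this basis, $J|_Z$ has the first of the following matrices, and we define $\Omega$ on $Z$ by the second:
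$$J|_Z=\begin{pmatrix}1&0&2\delta\\0&1&0\\0&0&-1\end{pmatrix},\qquad \Omega|_Z=\begin{pmatrix}0&-2&-1\\2&0&0\\1&0&0\end{pmatrix}.$$
Extend $\Omega$ by zero on the $Q$-orthogonal complement of $Z$. Then $Q\Omega+\Omega^TQ=0$, and the spectrum of $\Omega$ is imaginary. For $\varepsilon>0$, the matrix $L=\Omega-\varepsilon I$ is therefore stable, and it is cross-positive by Lemma~\ref{lem:sw}.

The space $Z$ is $H$-invariant. The characteristic polynomial of $J\Omega|_Z$ is $s(s^2-2\delta s+3)$, so $H|_Z$ has at least two eigenvalues in the right half-plane for small $\varepsilon$. On $\R^{2n}/Z$, the map $H$ acts as $-\varepsilon J$ and has the eigenvalue $\varepsilon$ with multiplicity $n-1$. This makes at least $n+1$ eigenvalues in the right half-plane, so $\K$ is not a Riccati cone.

\emph{Part (iii).} Let $d=1,2,4$ in the real, complex and quaternionic case, respectively. Put $N_j=j+dj(j-1)/2$, so that $N_r=2n$. The semidefinite cone is irreducible and self-dual, and its extreme vectors are the matrices of rank one \cite{FK}. In particular $\K$ is not a product, and it has an oblique pair $(x,y)$ of extreme vectors.

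Let $F$ be the face of $\K$ annihilated by at most three given extreme vectors of $\K_*$. It corresponds to the semidefinite matrices whose kernels contain at most three given vectors, so $\dim F\ge N_{r-3}$. Let $F'$ be a face of $\K_*$ of the same kind. Any nondegenerate bilinear form on $\R^{2n}$, restricted to $\spn F'\times\spn F$, has rank at least
$$2N_{r-3}-N_r=r-6+\tfrac d2(r^2-13r+24)\ge3\qquad(r\ge11).$$
Hence $w^Tu$ does not vanish identically on $F'\times F$. Neither does any form that differs from $w^TJu$ by a form of rank at most two.

Suppose that there are extreme vectors $u_1\in\U$ and $w_1\in\W$ with $w_1^Tu_1=0\ne f(w_1,u_1)$. Take $F=\U\cap w_1^\perp$ and $F'=\W\cap u_1^\perp$. The forms
$$w^Tu\qquad\text{and}\qquad f(w,u)-\frac{f(w,u_1)f(w_1,u)}{f(w_1,u_1)}$$
are nonzero polynomials on $\spn F'\times\spn F$. They are therefore both nonzero at some $(w_2,u_2)\in F'\times F$. After scaling, Lemma~\ref{lem:config}(b) applies.

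In the remaining case, $w^Tu=0$ implies $f(w,u)=0$ for all extreme $u\in\U$ and $w\in\W$. Faces are generated by extreme vectors. The rank bound therefore lets us choose, for $j=1,2,3$ in turn, extreme vectors $u_j\in\U$ and $w_j\in\W$ with
$$w_i^Tu_j=w_j^Tu_i=0\quad(i<j),\qquad f(w_j,u_j)\ne0.$$
By the case assumption, $w_j^Tu_j>0$ and $f(w_i,u_j)=0$ for $i\ne j$. After scaling, Lemma~\ref{lem:config}(a) applies.

\emph{Nowhere density.} Proper polyhedral cones are dense. The extreme rays of a product lie in $V_+\cup V_-$, and a linear map arbitrarily close to the identity moves a given ray out of this set. So the non-product polyhedral cones are dense as well. Each such cone $\K$ has a witness $T=\sum u_jw_j^T$ by the proof of (i). Move the $u_j$ and $w_j$ slightly into the interiors of $\K$ and $\K_*$, and call the resulting matrix $T'$. Then $L=T'-I$ is still stable, and $JL$ still has more than $n$ eigenvalues in one half-plane. Every proper cone close enough to $\K$ contains the new $u_j$, and its dual contains the new $w_j$. Thus $L$ is cross-positive on all these cones, and none of them is a Riccati cone.
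\end{proof}

\section{Conclusions}
Stability together with an invariant proper cone does not guarantee a stabilizing solution of \eqref{eq:ric}. For $n\ge3$, the implication fails on an open dense set of cones, and among polyhedral cones the existence theorem of \cite{VR} extends to products and no further. It does extend to ellipsoidal cones with a block diagonal quadratic form.

We have not classified all Riccati cones. By the classification in \cite{FK}, Theorem~\ref{thm:main} decides every irreducible symmetric cone of even dimension at least six, in any position, except for twelve semidefinite cones of orders between $3$ and $10$. Those cones remain open, as do general direct sums with a Lorentz factor and a full description for $n=2$.

\end{document}
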